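# Robust minimax estimation for generalized semi-Markov big data models with generic dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a periodic linear regression in continuous time with $q$ unknown coefficients, observed $p\le q$ times per period during $T$ periods. The noise increments are only assumed to be orthogonal up to an even order $k\ge4$ and to satisfy a moment bound of that order, at level $\sigma$. The case $k=4$ is the dependence allowed in generalized semi-Markov models. The dictionary is drawn from the sphere or from random signs and is then fixed. Outside a set of dictionaries of arbitrarily small probability $\eta$, we prove that the robust minimax risk over $s$-sparse vectors is
$$\frac{\sigma^2}{T}\min\big\{p,\ s^{1-2/k}(pq)^{1/k}\big\},$$
up to constants depending on $k$ and $\eta$. For $k=4$, sparsity therefore improves the rate if and only if $s^2q=o(p^3)$. We also obtain a sharp oracle inequality for the Lasso, a procedure that adapts to $s$ at a given confidence level, and the minimax rate on $\ell_1$ balls. The lower bounds rest on a dimension-free theorem for the truncated moment problem: any symmetric perturbation of the standard Gaussian cumulants of orders $2,\dots,k$ whose flattenings have small operator norms is realized by a random vector.

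**Keywords:** big data regression; generalized semi-Markov noise; robust risk; oracle inequality; $k$-wise independence; truncated moment problem.

## 1 Introduction

### 1.1 Motivations

Consider the continuous time regression
$$dy_t=S(t)\,dt+d\xi_t,\qquad S=S_\beta=\sum_{j=1}^q\beta_ju_j,\qquad 0\le t\le T. \tag{1}$$
Here $T$ is an integer, the dictionary $(u_j)$ consists of known 1-periodic functions, and the noise $\xi$ has an unknown distribution $Q$. The data are
$$(y_{t_i})_{0\le i\le n},\qquad t_i=i/p,\qquad n=pT. \tag{2}$$

Barbu, Beltaief and Pergamenchtchikov (2022), cited below as BBP, introduced this model with $q>n$ and a generalized semi-Markov noise. The jump sizes of this noise need not be independent or mixing. Their dependence is restricted only by the vanishing of certain mixed moments of order at most four. BBP obtain an efficient estimator when $S$ lies in a Sobolev ball, and under that assumption the dimension $q$ plays no role. This leaves open the basic question about such big data models. If $S$ is not smooth, how accurately can it be estimated, and how large can $q$ be?

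For Gaussian white noise, each nonzero coefficient costs a factor $\ln(eq/s)$, and $q$ may be almost exponentially large (Bickel, Ritov and Tsybakov, 2009; Raskutti, Wainwright and Yu, 2011; Verzelen, 2012). Extensions to other noises use independence (Lounici, 2008) or a quantitative decay of dependence (Wu and Wu, 2016). Neither is available here.

With moments of order $k$ only, the usual argument bounds the correlations between the noise and the dictionary by a union bound. This replaces the logarithm by $(q/s)^{2/k}$. That factor is optimal in the sequence model with heavy tails (Comminges, Collier, Ndaoud and Tsybakov, 2021). For $k=4$ and bounded $s$, it suggests that the critical dimension is $q\asymp p^2$. We show that for generic dictionaries the critical dimension is $q\asymp p^3$.

### 1.2 Methods

As in BBP, we measure accuracy by the robust risk
$$\mathcal R^*(\widehat S,S)=\sup_{Q\in\mathcal Q}\mathbf E_{Q,S}\|\widehat S-S\|^2,\qquad \|S\|^2=\int_0^1S^2(t)\,dt, \tag{3}$$
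where the family $\mathcal Q$ is defined in Section 2. The dictionary is fixed before the supremum is taken, so the least favourable noise may depend on it.

For the upper bounds we study the sum of the $k$th powers of the $q$ correlations. Its expectation is controlled by moments of order $k$. For a generic dictionary, the moderate correlations use up all of this sum except a part of order $\sqrt{pq}$, whatever the direction of the noise. Only this part is left for the large correlations. The good lower tail behaviour of sums of nonnegative variables, on which this relies, is familiar from least squares theory (Oliveira, 2016).

For the lower bounds we construct a noise that has Gaussian moments up to order $k$ and contains a random sparse signal as an independent summand. The other summand must have prescribed cumulants. We look for it among polynomials of a Gaussian vector, an idea that goes back to Cornish and Fisher (1938). The new point is a norm in which the cumulant equations can be solved uniformly in the dimension.

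The closest phenomena known to us are the gap between nonnegative polynomials and sums of squares (Blekherman, 2006) and the separability threshold for random quantum states (Aubrun, Szarek and Ye, 2014). Both were obtained by methods of convex geometry.

### 1.3 Main contributions of this paper

For generic dictionaries we find the robust minimax risk up to constants, for all $s$, $T$, $q\ge p$ and all even $k\ge4$. To our knowledge, neither the upper nor the lower bound was known. The lower bound holds for a single known generalized semi-Markov noise with an almost regular renewal clock. For sign dictionaries it persists, up to logarithms, for bounded $k$-wise independent noise. Thus the polynomial cost of the dimension is caused by dependence, even when there are no heavy tails.

The maximal inequality of Theorem 7 and the moment theorem, Theorem 8, do not refer to the regression model and may be useful elsewhere. We do not determine exact asymptotic constants.

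### 1.4 Organization of the paper

Sections 2 and 3 give the conditions on the noise and on the dictionary. Section 4 defines the estimators and Section 5 states the results. Section 6 develops the moment calculus. The proofs are in Section 7, and the conditions are verified in the Appendix.

## 2 Main conditions

Throughout, $k\ge4$ is even, $q\ge p\ge2$ and $T\ge1$. We write $|\cdot|$ for the Euclidean norm, $|b|_1$ for the $\ell_1$ norm and $|b|_0$ for the number of nonzero coordinates. A prime on a matrix or on a dictionary vector denotes transposition.

Random variables $(e_i)$ with finite $k$th moments are called *orthogonal of order $k$* if
$$\mathbf E\,e_{i_1}\cdots e_{i_r}=0$$
whenever $r\le k$ and some index occurs exactly once. Sums of such variables over disjoint sets of indices have the same property.

Fix $\sigma>0$ and set
$$e_i=\sqrt p\,(\xi_{t_i}-\xi_{t_{i-1}}),\qquad \varepsilon_l=\frac1{\sigma\sqrt T}\sum_{m=0}^{T-1}e_{mp+l},\qquad \nu=\frac{\sigma}{\sqrt T}.$$
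The family $\mathcal Q=\mathcal Q_k(\sigma)$ consists of all noise distributions that satisfy the following two conditions.

$\mathbf N_1$) *The variables $(e_i)_{1\le i\le n}$ are orthogonal of order $k$.*

$\mathbf N_2$) *$\mathbf E\,\varepsilon_l^k\le1$ for $1\le l\le p$.*

The main example is the generalized semi-Markov noise
$$\xi_t=\varrho_1w_t+\varrho_2L_t+\varrho_3\sum_{i=1}^{N_t}\zeta_i. \tag{4}$$
Here $w$ is a Brownian motion, $L$ is a compensated pure jump Lévy process with Lévy measure $\Pi$, and $N$ is a renewal process. The four objects $w$, $L$, $N$ and $(\zeta_i)$ are independent.

**Proposition 1.** *Suppose that $\int(x^2+x^k)\,\Pi(dx)<\infty$, that $N$ has a bounded renewal density, and that $(\zeta_i)$ is orthogonal of order $k$ with $\sup_i\mathbf E\zeta_i^k<\infty$. Then (4) satisfies $\mathbf N_1$) and $\mathbf N_2$) with $\sigma^k=C_\xi(1+p/T)^{k/2-1}$, where $C_\xi$ does not depend on $p$ or $T$.*

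**Remark 1.** For $k=4$, these assumptions follow from those of BBP, whose frequency condition also keeps $p/T$ bounded. Hence our upper bounds apply to their noise. Conditions $\mathbf N_1$) and $\mathbf N_2$) also hold, with a suitable $\sigma$, for centred $k$-wise independent variables $e_i$ with bounded $k$th moments.

## 3 Generic dictionaries

Let $x$ be uniformly distributed either on the unit sphere of $\mathbb R^p$ or on the cube $\{\pm p^{-1/2}\}^p$. In both cases
$$\mathbf E\,xx'=I/p,\qquad \mathbf E\langle x,v\rangle^{2r}\le(2r-1)!!\,p^{-r}|v|^{2r}\quad(r\ge1). \tag{5}$$
Let $x_1,\dots,x_q$ be independent copies of $x$, and let $X$ be the $p\times q$ matrix with these columns. The dictionary consists of the periodic step functions
$$u_j(t)=\sqrt p\,X_{lj},\qquad t_{l-1}<t\le t_l,\quad 1\le l\le p. \tag{6}$$
Thus $\|S_b\|=|Xb|$ for $b\in\mathbb R^q$.

Let $A\in(\mathbb R^p)^{\otimes r}$ with $r\ge2$. Dividing its $r$ index positions into two nonempty groups turns $A$ into a matrix, called a *flattening*. We denote by $\|A\|_\flat$ the largest operator norm of a flattening. Clearly $\|A\|_\flat\le|A|$. Put
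$$M_r=\mathbf E\,x^{\otimes r},\qquad \Delta_r=\frac1q\sum_{j=1}^qx_j^{\otimes r}-M_r,\qquad \mathbf d=\sqrt{pq},\qquad \Lambda=\sqrt{2\ln(eq/p)}.$$
Let $\mathcal I$ be the set of $k$-tuples from $\{1,\dots,p\}$ in which no index occurs exactly once. For $K\ge2$, let $s_*$ be the largest integer in $[0,p]$ with $s_*\ln(eq/s_*)\le p/K$, the left side being $0$ at $s_*=0$.

We call the dictionary *$K$-regular* if it satisfies the following conditions.

$\mathbf D_1$) *$|b|^2/2\le|Xb|^2\le2|b|^2$ whenever $|b|_0\le s_*$.*

$\mathbf D_2$) *For every $v\in\mathbb R^p$, with $\rho=|v|/\sqrt p$,*
$$\sum_{j=1}^q\min(|\langle x_j,v\rangle|,\Lambda\rho)^k\ge q\langle M_k,v^{\otimes k}\rangle-K\mathbf d\rho^k.$$

$\mathbf D_3$) *$\sum_{\mathbf i\in\mathcal I}|\Delta_k(\mathbf i)|\le K/\sqrt q$.*

$\mathbf D_4$) *$|\Delta_r|\le K/\sqrt q$ and $\|\Delta_r\|_\flat\le K/\mathbf d$ for $r=2,4,\dots,k$.*

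**Proposition 2.** *For every $\eta\in(0,1)$ there is $K=K(k,\eta)$ such that, for all $q\ge p\ge2$, the dictionary is $K$-regular with probability at least $1-\eta$.*

From now on the dictionary is fixed. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $k$ and $K$.

Define the rate function
$$\psi(s)=\min\{p,\ s^{1-2/k}\mathbf d^{2/k}\}. \tag{7}$$
It is nondecreasing and subadditive. The integer $r=s_*+1$ is at most $p$ and satisfies
$$r^{1-2/k}\mathbf d^{2/k}\ge r(q/r)^{1/k}\ge\frac rk\ln\frac{eq}r>\frac p{kK}.$$
Consequently,
$$\psi(s_*+1)\ge cp. \tag{8}$$

## 4 Model selection

Let the signal in (1) be any 1-periodic function $S\in L_2[0,1]$. Averaging over the periods gives
$$Y_l=\frac{\sqrt p}T\sum_{m=0}^{T-1}(y_{t_{mp+l}}-y_{t_{mp+l-1}})=f_l+\nu\varepsilon_l,\qquad f_l=\sqrt p\int_{t_{l-1}}^{t_l}S(t)\,dt.$$
For every $b\in\mathbb R^q$,
$$\|S_b-S\|^2=|Xb-f|^2+(\|S\|^2-|f|^2), \tag{9}$$
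and the last term is nonnegative and does not depend on $b$.

The first procedure is the Lasso,
$$\widehat S_\lambda=S_{\widehat\beta},\qquad \widehat\beta\in\operatorname*{argmin}_b\big\{|Y-Xb|^2+2\nu\lambda|b|_1\big\}. \tag{10}$$
The second is a penalized least squares procedure in the manner of Birgé and Massart (2001). For $\alpha,\delta\in(0,1)$ and a constant $A_0$, set
$$\widetilde S=S_{\widetilde\beta},\qquad \widetilde\beta\in\operatorname*{argmin}_b\big\{|Y-Xb|^2+P(b)\big\},\qquad P(b)=\frac{A_0\nu^2}{\delta\,\alpha^{2/k}}\,\psi(|b|_0). \tag{11}$$
Any measurable choice of minimizer may be used.

## 5 Main results

In Theorems 1–7 the dictionary is assumed to be $K$-regular.

### 5.1 Oracle inequalities

The first two results impose no sparsity or smoothness on $S$.

**Theorem 1.** *Suppose that $s_*\ge1$. For every $S\in L_2[0,1]$ and $\lambda>0$,*
$$\mathcal R^*(\widehat S_\lambda,S)\le\min_{|b|_0\le s_*/576}\big\{\|S_b-S\|^2+16\nu^2\lambda^2|b|_0\big\}+C\nu^2\frac{\sqrt{pq}}{\lambda^{k-2}}.$$

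**Theorem 2.** *There is $A_0=A_0(k,K)$ such that, for every $S\in L_2[0,1]$ and $Q\in\mathcal Q$, with probability at least $1-\alpha$,*
$$\|\widetilde S-S\|^2\le\min_{b\in\mathbb R^q}\Big\{\frac{1+\delta}{1-\delta}\|S_b-S\|^2+\frac{2P(b)}{1-\delta}\Big\}.$$

### 5.2 Robust minimax risk

All infima below are taken over the estimators based on the observations (2).

**Theorem 3.** *Let $s\ge1$ be an integer.*

*(i) There is $Q\in\mathcal Q$ of the form (4) such that*
$$\inf_{\widehat S}\sup_{|\beta|_0\le s}\mathbf E_{Q,S_\beta}\|\widehat S-S_\beta\|^2\ge c\nu^2\psi(s).$$
*Its waiting times have a smooth compactly supported density. Its jump sizes have the same mixed moments up to order $k$ as independent standard Gaussian variables.*

*(ii) For every $0<\alpha\le1/25$ there is $Q\in\mathcal Q$ such that*
$$\inf_{\widehat S}\sup_{|\beta|_0\le s}\mathbf P_{Q,S_\beta}\big(\|\widehat S-S_\beta\|^2\ge c\nu^2\alpha^{-2/k}\psi(s)\big)>\alpha.$$

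By Theorem 2 and part (ii), the procedure (11) with $\delta=1/2$ has the optimal order of accuracy at confidence level $1-\alpha$, simultaneously for all $s$. For the quadratic risk we obtain our main result.

**Theorem 4.** *For every integer $s\ge1$,*
$$\inf_{\widehat S}\sup_{|\beta|_0\le s}\mathcal R^*(\widehat S,S_\beta)\asymp\frac{\sigma^2}T\min\big\{p,\ s^{1-2/k}(pq)^{1/k}\big\}.$$
*When $\psi(s)\le cp$ for a sufficiently small $c$, this order is attained by the Lasso with $\lambda=(\sqrt{pq}/s)^{1/k}$.*

Taking $s=q$ shows that the minimax risk without any restriction on $\beta$ has order $\sigma^2p/T$.

**Corollary 1.** *Along any sequence of $K$-regular dictionaries, with $k$ and $K$ fixed, the minimax risk in Theorem 4 is $o(\sigma^2p/T)$ if and only if*
$$s^{k-2}q=o(p^{k-1}).$$

**Remark 2.** The noise in Theorem 3(i) depends on the dictionary and on $s$, and it has one jump in each observation interval. The robust family of BBP allows this, since it restricts the proxy variance and not the jump intensity. We make no claim of optimality for a renewal law that stays fixed as $p\to\infty$.

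Replacing orthogonality by $k$-wise independence, and moment bounds by boundedness, changes the rate by at most a logarithmic factor. Let $\mathcal Q^{\rm ind}$ be the family of noises for which $e_1,\dots,e_n$ are centred, $k$-wise independent and bounded by $\sigma$ in absolute value.

**Theorem 5.** *For a $K$-regular dictionary drawn from the cube and every integer $s\ge1$,*
$$\frac{c\nu^2\psi(s)}{(\ln n)^{k-1}}\le\inf_{\widehat S}\sup_{|\beta|_0\le s}\sup_{Q\in\mathcal Q^{\rm ind}}\mathbf E_{Q,S_\beta}\|\widehat S-S_\beta\|^2\le C\nu^2\psi(s).$$

### 5.3 Big data analysis for the model (1)

We now turn to the coefficients themselves, and to models in which all $q$ coefficients may be nonzero.

**Theorem 6.** *(i) If $1\le s\le s_*/2$, then*
$$\inf_{\widehat\beta}\sup_{|\beta|_0\le s}\sup_{Q\in\mathcal Q}\mathbf E_{Q,S_\beta}|\widehat\beta-\beta|^2\asymp\nu^2\psi(s).$$

*(ii) For every $R>0$,*
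$$\inf_{\widehat S}\sup_{|\beta|_1\le R}\mathcal R^*(\widehat S,S_\beta)\asymp\min\Big\{R^2,\ \big(R^{k-2}\nu^k\sqrt{pq}\big)^{1/(k-1)},\ \nu^2p\Big\}.$$

Genericity cannot be replaced by incoherence. For $k=4$, $s=1$ and $q\asymp p^2$, Theorem 4 gives the rate $\nu^2p^{3/4}$. Two explicit dictionaries of the form (6), with the same order of $q$, behave differently.

**Proposition 3.** *Let $k=4$ and $s=1$. The following bounds hold with absolute constants.*

*(i) If the columns of $X$ are the unit vectors with exactly two nonzero coordinates, each equal to $\pm2^{-1/2}$, then the robust minimax risk is at most $C\nu^2p^{1/2}$.*

*(ii) If the columns of $X$ form $p/2+1$ orthonormal bases, with inner products $\pm p^{-1/2}$ between different bases, then the robust minimax risk is at least $c\nu^2p$.*

Bases as in (ii) exist when $p$ is a power of 4 (Calderbank, Cameron, Kantor and Seidel, 1997).

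## 6 Moment calculus for orthogonal noise

### 6.1 A maximal inequality

Set
$$z=X'\varepsilon,\qquad \rho=|\varepsilon|/\sqrt p,\qquad Z=\max_{\operatorname{card}J\le p}\Big(\sum_{j\in J}|z_j|^k\Big)^{1/k}.$$

**Theorem 7.** *If $\varepsilon_1,\dots,\varepsilon_p$ are orthogonal of order $k$ and $\mathbf E\varepsilon_l^k\le1$, then*
$$\mathbf EZ^k\le C\sqrt{pq}.$$

*Proof.* Since $k$ is even, $\sum_j|z_j|^k=q\langle M_k+\Delta_k,\varepsilon^{\otimes k}\rangle$. Condition $\mathbf D_2$) therefore gives
$$
\begin{aligned}
Z^k&\le p\Lambda^k\rho^k+\sum_{j=1}^q\big(|z_j|^k-\min(|z_j|,\Lambda\rho)^k\big)\\
&\le(p\Lambda^k+K\mathbf d)\rho^k+q\langle\Delta_k,\varepsilon^{\otimes k}\rangle.
\end{aligned}
$$
We have $p\Lambda^k\le C\mathbf d$, and $\mathbf E\rho^k\le1$ by Jensen's inequality. The entries of $\mathbf E\varepsilon^{\otimes k}$ vanish outside $\mathcal I$ and are bounded by 1 in absolute value, by Hölder's inequality. By $\mathbf D_3$), the last term has expectation at most $K\sqrt q\le K\mathbf d$. ∎

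Let $\pi_J$ be the orthogonal projection onto the span of $(x_j)_{j\in J}$.

**Corollary 2.** *Under the same conditions, there is a random variable $V\ge0$ with $\mathbf EV^k\le C$ such that $|\pi_J\varepsilon|^2\le V^2\psi(\operatorname{card}J)$ for all $J$.*

*Proof.* We always have $|\pi_J\varepsilon|^2\le p\rho^2$. If $\operatorname{card}J=s\le s_*$, then $\mathbf D_1$) and Hölder's inequality also give
$$|\pi_J\varepsilon|^2\le2\sum_{j\in J}z_j^2\le2s^{1-2/k}Z^2.$$
For larger sets use (8). Thus $V=C\max(\rho,\,Z\mathbf d^{-1/k})$ has the required properties. ∎

### 6.2 Random vectors with prescribed cumulants

Consider a connected multigraph without loops on $r\ge2$ vertices. Each vertex $v$ carries a tensor $A_v$, with one free index and one index for each incident edge. Summing the product of these tensors over all edge indices gives a tensor $A$ of order $r$, their *contraction*.

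**Lemma 1.** $\|A\|_\flat\le\prod_v\|A_v\|_\flat$.

The proof reads the graph as a composition of operators, as Mingo and Speicher (2012) do for graphs of matrices. The ordering used is a simple case of the $st$-numbering of Lempel, Even and Cederbaum (1967).

*Proof.* A flattening of $A$ divides the vertices into two nonempty classes, which we call inputs and outputs. By connectedness, some input is adjacent to some output. Begin a list with these two vertices, the input first. Add the other vertices one at a time, always choosing a vertex adjacent to one already listed. Put a new input at the beginning of the list and a new output at the end. In the final list every input has a later neighbour, and every output has an earlier neighbour.

Direct each edge from its earlier endpoint to its later one. Regard the free index of an input as incoming, and that of an output as outgoing. Each $A_v$ now has at least one incoming and one outgoing index. It therefore defines an operator, from its incoming to its outgoing indices, of norm at most $\|A_v\|_\flat$.

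The given flattening of $A$ is the composition of these operators in the listed order, each tensored with the identity on the indices that it does not use. Tensoring with an identity and permuting tensor factors preserve the operator norm. ∎

Write $\kappa_r(W)$ for the tensor of joint cumulants of order $r$ of a random vector $W$.

**Theorem 8.** *There is $\gamma>0$, depending only on $k$, with the following property. Let $p\ge1$, and let $A_r\in(\mathbb R^p)^{\otimes r}$, $2\le r\le k$, be symmetric tensors with $\|A_r\|_\flat\le\gamma$. Then there is a centred random vector $W$ such that*
$$\kappa_2(W)=I+A_2,\qquad \kappa_r(W)=A_r\quad(3\le r\le k).$$
*It can be taken to be a polynomial of degree at most $k-1$ in a standard Gaussian vector.*

*Proof.* Let $\mathbb B$ be the space of tuples $B=(B_2,\dots,B_k)$ of symmetric tensors, with norm $\|B\|=\max_r\|B_r\|_\flat$. Let $G$ be standard Gaussian in $\mathbb R^p$, and put
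$$W_i=G_i+\sum_{r=2}^k\frac1{r!}\sum_{j_2,\dots,j_r}B_r(i,j_2,\dots,j_r)\,{:}\,G_{j_2}\cdots G_{j_r}{:}\,,$$
where the colons denote the Wick product. This vector is centred.

We use the diagram formula (Peccati and Taqqu, 2011, Chapter 7). It states that a joint cumulant of Wick monomials is the sum of the products of covariances over those pairings of their factors which have no pair inside a monomial and which connect all the monomials. Hence $\kappa_r(W)$ is a sum of contractions as in Lemma 1, in which each vertex carries one of the tensors $I,B_2/2!,\dots,B_k/k!$. For $r\le k$, the number of contractions is bounded in terms of $k$.

A vertex carrying $I$ has degree one. A connected graph with only such vertices has $r=2$, and it contributes $I$. If exactly one vertex carries a component of $B$, the graph is a star centred at that vertex, and the tensor there is $B_r/r!$. There are $r$ choices of the centre and $(r-1)!$ pairings. By symmetry, these terms add up to $B_r$. Therefore
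$$\kappa_r(W)=I\,\mathbf 1_{\{r=2\}}+B_r+F_r(B),$$
where $F_r(B)$ is a sum of contractions containing at least two components of $B$. This identity also shows that $F_r(B)$ is symmetric.

We have $\|I\|_\flat=1$, and contractions are multilinear. By Lemma 1 there is $C_k\ge1$ such that, on the unit ball of $\mathbb B$,
$$\|F(B)\|\le C_k\|B\|^2,\qquad \|F(B)-F(\bar B)\|\le C_k\max(\|B\|,\|\bar B\|)\,\|B-\bar B\|.$$
Take $\gamma=1/(4C_k)$. The map $B\mapsto(A_2,\dots,A_k)-F(B)$ sends the closed ball of radius $2\gamma$ into itself and has Lipschitz constant at most $1/2$ there. Its fixed point gives the required vector. ∎

### 6.3 Hiding a sparse signal in the noise

Let $a>0$. Let $b$ be $a$ times the sum of $s$ independent vectors, each uniform on the $2q$ signed coordinate vectors of $\mathbb R^q$. Put $\theta=Xb$. Then $b$ is symmetric and
$$|b|_0\le s,\qquad |b|_1\le sa,\qquad \mathbf E|b|^2=\mathbf E|\theta|^2=sa^2. \tag{12}$$

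**Proposition 4.** *There is $c_0=c_0(k,K)\in(0,1]$ such that the following holds for every $K$-regular dictionary. If $sa^2\le c_0\psi(s)$, there is a vector $W$ as in Theorem 8, independent of $b$, such that $\theta+W$ has the moments of $\mathcal N(0,I)$ up to order $k$.*

*Proof.* Let $\chi$ be a uniformly chosen column of $X$ multiplied by an independent random sign. Its odd moments vanish, and its moment of even order $r$ is $M_r+\Delta_r$.

Let $r\le k$ be even, and express the cumulants through the moments. The difference $\kappa_r(\chi)-\kappa_r(x)$ is $\Delta_r$ plus a fixed linear combination of tensor products, with permuted indices. Each product has at least two factors. Each factor is some $M_m$ or $\Delta_m$ with $m$ even, and at least one factor is a $\Delta_m$.

For an independent copy $\bar x$ of $x$,
$$|M_m|^2=\mathbf E\langle x,\bar x\rangle^m\le\mathbf E\langle x,\bar x\rangle^2=1/p. \tag{13}$$
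Also $|\Delta_m|\le K/\sqrt q\le K/\sqrt p$. So each product has Euclidean norm at most $C/\mathbf d$. By $\mathbf D_4$) and Lemma 2 of the Appendix,
$$\|\kappa_r(\theta)\|_\flat=sa^r\|\kappa_r(\chi)\|_\flat\le Csa^r\big(\mathbf d^{-1}+p^{-r/2}\big). \tag{14}$$

The assumption gives $sa^2\le c_0p\le c_0\mathbf d$ and $sa^k\le c_0\mathbf d$. Hence $sa^r\le c_0\mathbf d$ for $2\le r\le k$. Moreover, $sa^rp^{-r/2}\le(sa^2/p)^{r/2}\le c_0$. For small $c_0$, the right side of (14) is therefore at most $\gamma$. The odd cumulants of $\theta$ vanish.

Apply Theorem 8 with $A_r=-\kappa_r(\theta)$ and take $W$ independent of $b$. Cumulants of independent vectors add, so $\theta+W$ has the standard Gaussian cumulants up to order $k$. ∎

## 7 Proofs

### 7.1 Proof of Theorem 1

By scaling, assume $\nu=1$. Split any $h\in\mathbb R^q$ into blocks $h^{(0)},h^{(1)},\dots$ of $s_*$ coordinates, in decreasing order of absolute value. Then $\sum_{i\ge1}|h^{(i)}|\le|h|_1/\sqrt{s_*}$. Applying $\mathbf D_1$) to each block gives
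$$|h|\le\sqrt2\,|Xh|+3|h|_1/\sqrt{s_*}. \tag{15}$$

Fix $b$ with $s=|b|_0\le s_*/576$ and put $h=\widehat\beta-b$. As in Koltchinskii, Lounici and Tsybakov (2011), we start from the first order condition for (10),
$$\langle Y-X\widehat\beta,Xh\rangle\ge\lambda(|\widehat\beta|_1-|b|_1).$$
Since $|b|_1-|\widehat\beta|_1\le2\sqrt s\,|h|-|h|_1$, it implies
$$|X\widehat\beta-f|^2-|Xb-f|^2\le2\langle z,h\rangle+4\lambda\sqrt s\,|h|-2\lambda|h|_1-|Xh|^2.$$
By (15), $4\lambda\sqrt s\,|h|\le16\lambda^2s+|Xh|^2/2+\lambda|h|_1/2$. The right side is thus at most $16\lambda^2s+\Gamma$, where
$$\Gamma=2\langle z,h\rangle-\tfrac32\lambda|h|_1-\tfrac12|Xh|^2.$$
Since $\langle z,h\rangle=\langle\varepsilon,Xh\rangle$, we always have $\Gamma\le2|\varepsilon|^2$.

Set
$$U^2=\sum_j(|z_j|-\lambda/2)_+^2,\qquad \mathcal G=\{Z^k\le s_*(\lambda/2)^k/36\}.$$
On $\mathcal G$, fewer than $p$ of the $|z_j|$ exceed $\lambda/2$. Hence
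$$U^2\le(\lambda/2)^{2-k}Z^k\le s_*\lambda^2/144.$$
Using $2\langle z,h\rangle\le\lambda|h|_1+2U|h|$ and (15), we obtain on $\mathcal G$
$$\Gamma\le2\sqrt2\,U|Xh|-|Xh|^2/2\le4U^2.$$
By Theorem 7, $\mathbf E\,\Gamma\mathbf 1_{\mathcal G}\le C\mathbf d\lambda^{2-k}$.

On the complement we use $|\varepsilon|^2\le s_*\lambda^2+|\varepsilon|^k(s_*\lambda^2)^{1-k/2}$. Theorem 7 and Markov's inequality give
$$\mathbf E|\varepsilon|^2\mathbf 1_{\mathcal G^c}\le s_*\lambda^2\,\mathbf P(\mathcal G^c)+p^{k/2}(s_*\lambda^2)^{1-k/2}\le C\lambda^{2-k}\big(\mathbf d+p^{k/2}s_*^{1-k/2}\big).$$
Finally, (8) yields $\psi(s_*)\ge cp$, which implies $p^{k/2}s_*^{1-k/2}\le C\mathbf d$. The theorem follows from (9). ∎

### 7.2 Proof of Theorem 2

By Corollary 2, for $A_0$ large enough the event $\{2V^2\le A_0\alpha^{-2/k}\}$ has probability at least $1-\alpha$. We work on this event. For any $b$, the definition (11) gives
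$$|X\widetilde\beta-f|^2+P(\widetilde\beta)\le|Xb-f|^2+P(b)+2\nu\langle\varepsilon,X(\widetilde\beta-b)\rangle.$$
Let $J$ be the union of the supports of $b$ and $\widetilde\beta$. By subadditivity of $\psi$, the last term is at most
$$\frac{2\nu^2}\delta|\pi_J\varepsilon|^2+\frac\delta2|X(\widetilde\beta-b)|^2\le P(\widetilde\beta)+P(b)+\delta|X\widetilde\beta-f|^2+\delta|Xb-f|^2.$$
Rearrange and use (9). ∎

### 7.3 Proof of Theorem 3

*The noise.* Let $sa^2\le c_0\psi(s)$, and take $b,\theta,W$ from Proposition 4. Let $G_{m,l}$ be further independent standard Gaussian variables, and let $\bar G_l$ be their average over $0\le m<T$. Define
$$\zeta_{mp+l}=T^{-1/2}(\theta+W)_l+G_{m,l}-\bar G_l,\qquad 0\le m<T,\quad 1\le l\le p. \tag{16}$$
If $\theta+W$ were standard Gaussian, this would be a standard Gaussian vector in $\mathbb R^n$. Hence (16) has the standard Gaussian moments up to order $k$. Complete the sequence $(\zeta_i)$ by independent standard Gaussian variables.

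Take waiting times with a smooth density supported in $[(1-1/(2n))/p,\ 1/p]$. Almost surely, the $i$th jump lies in $(t_{i-1},t_i)$ for every $i\le n+1$. In (4) put
$$\varrho_1=\varrho_2=0,\qquad \varrho_3=\sigma_0/\sqrt p,\qquad \sigma_0=\sigma\big(2(k-1)!!\big)^{-1/k}.$$
Then $e_i=\sigma_0\zeta_i$. Condition $\mathbf N_1$) holds and $\mathbf E\varepsilon_l^k=1/2$, so this noise belongs to $\mathcal Q$.

*Part (i).* Let $\bar b$ be a copy of $b$, independent of the noise, and put $\bar\theta=X\bar b$ and $\nu_0=\sigma_0/\sqrt T$. Use the prior $\beta=\nu_0\bar b$. The observed increments, multiplied by $\sqrt p$, are
$$\nu_0(\bar\theta+\theta+W)_l+\sigma_0(G_{m,l}-\bar G_l).$$
They do not change when $b$ and $\bar b$ are exchanged. Thus every estimator has the same mean squared distance to $S_{\nu_0b}$ as to $S_{\nu_0\bar b}$. By (12),
$$\mathbf E\|\widehat S-S_\beta\|^2\ge\frac{\nu_0^2}4\,\mathbf E|\theta-\bar\theta|^2=\frac{\nu_0^2sa^2}2. \tag{17}$$
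Taking $sa^2=c_0\psi(s)$ proves (i).

*Part (ii).* Keep this value of $a$. Given the selected columns, $(\theta-\bar\theta)/a$ is a sum of $2s$ unit vectors with independent signs. The second moment of its norm is $2s$, and the fourth is at most $3(2s)^2$. The Paley–Zygmund inequality gives
$$\mathbf P(|\theta-\bar\theta|^2\ge sa^2)\ge1/12. \tag{18}$$

Put $\vartheta=(25\alpha)^{-1/k}$. Multiply the whole noise by an independent factor, equal to $\vartheta$ with probability $25\alpha$ and to 1 otherwise. The $k$th moment of this factor is at most 2, so the noise remains in $\mathcal Q$.

Use the prior $\beta=\vartheta\nu_0\bar b$. When the factor equals $\vartheta$, the data are again symmetric in $b$ and $\bar b$. On the event in (18), the estimator is at squared distance at least $\vartheta^2\nu_0^2sa^2/4$ from one of the two signals. By symmetry, its loss is this large with probability at least $25\alpha/24$. ∎

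### 7.4 Proof of Theorem 4

The lower bound is Theorem 3(i). For the upper bound we show that, for every integer $s\ge1$, some estimator satisfies
$$\mathcal R^*(\widehat S,S_\beta)\le\min_{|b|_0\le s}\|S_b-S_\beta\|^2+C\nu^2\psi(s)\qquad\text{for all }\beta\in\mathbb R^q. \tag{19}$$
If $s\le s_*/576$ and $\psi(s)<p$, apply Theorem 1 with $\lambda=(\mathbf d/s)^{1/k}$. Otherwise $\psi(s)\ge cp$, by (8) and subadditivity. In that case the step function with values $\sqrt p\,Y_l$ suffices, since its risk is $\nu^2\mathbf E|\varepsilon|^2\le\nu^2p$. This proves the theorem, and Corollary 1 follows at once. ∎

### 7.5 Proof of Theorem 5

At most $CT^{k/2}$ terms in the expansion of $\mathbf E\varepsilon_l^k$ are nonzero. Hence $\mathcal Q^{\rm ind}\subset\mathcal Q_k(C\sigma)$, and the upper bound follows from Theorem 4.

For the lower bound we truncate and round the construction of Section 7.3, with $sa^2=c_0\psi(s)$.

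*Truncation.* The coordinates of $\theta$ and $\bar\theta$ are Rademacher sums of variance $sa^2/p\le1$. The variables $W_l$ and $G_{m,l}-\bar G_l$ are Gaussian polynomials of degree at most $k-1$ with second moment at most 1. All these variables therefore exceed $u$ in absolute value with probability at most $C\exp(-cu^{2/(k-1)})$; for Gaussian polynomials see Janson (1997, Theorem 6.7).

Let $\mathcal A$ be the event that all of them are bounded by $H=C_1(\ln n)^{(k-1)/2}$. Let $\mathcal A_0$ be the same event without the restriction on $\bar\theta$. Put $v_i=\zeta_i\mathbf 1_{\mathcal A_0}$, so that $|v_i|\le3H$. For nonempty $J\subset\{1,\dots,n\}$ with at most $k$ elements, set
$$\mu_J=\mathbf E\prod_{i\in J}\frac{v_i}{3H},\qquad \mu=\sum_J|\mu_J|.$$
Since $\mathbf E\prod_{i\in J}\zeta_i=0$, the Cauchy–Schwarz inequality gives $|\mu_J|\le C\,\mathbf P(\mathcal A^c)^{1/2}$. There are at most $n^k$ sets $J$. For $C_1$ large we thus have $\mu\le1$ and $\mathbf P(\mathcal A^c)\le1/24$.

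*Correction.* We remove the remaining biases as in Alon, Goldreich and Mansour (2003). Using independent randomization, put $v^*=v$ with probability $1/(1+\mu)\ge1/2$. With probability $|\mu_J|/(1+\mu)$, take $v^*$ uniform on those points of $\{\pm3H\}^n$ at which $\prod_{i\in J}v_i^*$ has the sign opposite to that of $\mu_J$. Then $\mathbf E\prod_{i\in J}v_i^*=0$ for all the sets $J$, and $v^*$ is independent of $\bar b$.

*Rounding.* Let $b^*=\bar b$ if $\max_l|\bar\theta_l|\le H$, and $b^*=0$ otherwise. Put $g_{mp+l}=T^{-1/2}(Xb^*)_l$. Given all the preceding variables, draw independent $O_i\in\{\pm4H\}$ with means $g_i+v_i^*$.

The conditional probabilities of $O_i$ are affine in $v_i^*$. Hence, given $b^*$ alone, the variables $O_i-g_i$ are centred and $k$-wise independent. They are bounded by $5H$. So the variables $\sigma O_i/(5H)$ are the increments of the model (1), multiplied by $\sqrt p$, with $\beta=\nu b^*/(5H)$ and a noise law in $\mathcal Q^{\rm ind}$ that may depend on $\beta$.

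When $\mathcal A$ occurs and the first mixture component is chosen, the conditional law of the data is symmetric in $b$ and $\bar b$. Arguing as in (17) and using (18), we find that the Bayes risk is at least
$$\frac12\cdot\frac{\nu^2}{100H^2}\,\mathbf E|\theta-\bar\theta|^2\mathbf 1_{\mathcal A}\ge\frac{c\nu^2sa^2}{H^2}.\qquad∎$$

### 7.6 Proof of Theorem 6

(i) By (12), the argument for (17) applies equally to the loss $|\widehat\beta-\beta|^2$. For the upper bound, let $\widehat\beta$ minimize $|Y-Xb|$ over $|b|_0\le s$. Then
$$|X(\widehat\beta-\beta)|\le2\nu|\pi_J\varepsilon| \tag{20}$$
for a set $J$ of at most $2s$ indices. Apply Corollary 2 and $\mathbf D_1$).

(ii) Let $0<|\beta|_1\le R$. We use Maurey's sampling argument. Draw $s$ independent vectors, each equal to $|\beta|_1\operatorname{sign}(\beta_j)x_j$ with probability $|\beta_j|/|\beta|_1$. Their average has mean squared distance at most $R^2/s$ from $X\beta$. By (19), the minimax risk is at most $R^2/s+C\nu^2\psi(s)$. It is also at most $\min(R^2,\nu^2p)$, by the zero estimator and the step function of Section 7.4.

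Conversely, take $a^2=\min\{c_0\psi(s)/s,\ R^2/(\nu_0s)^2\}$ in (17). By (12), the prior is supported by the $\ell_1$ ball. So the minimax risk is at least $c\min\{R^2/s,\ \nu^2\psi(s)\}$.

Put $s_0=(R^k/(\nu^k\mathbf d))^{1/(k-1)}$. Then
$$R^2/s_0=\nu^2s_0^{1-2/k}\mathbf d^{2/k}=(R^{k-2}\nu^k\mathbf d)^{1/(k-1)}.$$
If $s_0\ge1$, the two bounds match at $s=\lceil s_0\rceil$. If $s_0<1$, the lower bound with $s=1$ is $c\min(R^2,\nu^2p)$, as required. ∎

### 7.7 Proof of Proposition 3

(i) Inequality (20) holds for every dictionary. Two columns involve at most four coordinates, so the risk of least squares is at most $16\nu^2\,\mathbf E\max_l\varepsilon_l^2\le16\nu^2\sqrt p$.

(ii) Let $x$ be uniform on the sphere. Here $q=p(p+2)/2$, and counting gives
$$q^{-2}\sum_{i,j}\langle x_i,x_j\rangle^2=\frac1p,\qquad q^{-2}\sum_{i,j}\langle x_i,x_j\rangle^4=\frac3{p(p+2)}.$$
These are the values of $|M_2|^2$ and $|M_4|^2$. By rotation invariance, $\langle x_j^{\otimes r},M_r\rangle=|M_r|^2$, and therefore $\Delta_2=0$ and $\Delta_4=0$. Thus (14) holds without the term $\mathbf d^{-1}$. The construction of Proposition 4 then works with $s=1$ and $a^2=cp$, and (17) gives the result. ∎

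## Appendix

### A.1 Proof of Proposition 1

Condition on $N$. The increments of $\varrho_1w+\varrho_2L$, together with the $\zeta_i$, form a family that is orthogonal of order $k$. The $e_i$ are weighted sums over disjoint parts of this family. This gives $\mathbf N_1$).

Let $E$ be the union of the $T$ intervals that enter $\varepsilon_l$. Its length is $\ell=T/p$. The cumulants of orders $2,\dots,k$ of $\int_Ed(\varrho_1w+\varrho_2L)$ are $O(\ell)$. Hence its $k$th moment is $O(\ell+\ell^{k/2})$.

Let $N(E)$ be the number of renewals in $E$. By orthogonality, the conditional $k$th moment of the sum of the corresponding jumps is $O(N(E)^{k/2})$. If the renewal density is bounded by $\rho_*$, the factorial moment of order $r$ of $N(E)$ is at most $(\rho_*\ell)^r$. This part is therefore also $O(\ell+\ell^{k/2})$. Dividing by $\ell^{k/2}$ gives $\mathbf N_2$). ∎

### A.2 Proof of Proposition 2

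In this proof the constants depend only on $k$. By (5), the vector $\sqrt p\,x$ is isotropic and sub-Gaussian, with norm $\sqrt p$. We use two standard facts about independent copies of such a vector.

- If $p\ge Cs\ln(eq/s)$, then $\big||Xb|^2-|b|^2\big|\le|b|^2/2$ for all $|b|_0\le s$, with probability at least $1-2e^{-cp}$ (Vershynin, 2012, Theorem 5.65).
- The operator norm of $\Delta_2$ satisfies $\mathbf E\|\Delta_2\|_\flat\le Cp^{-1}(\sqrt{p/q}+p/q)\le C/\mathbf d$ (Vershynin, 2018, Theorem 4.7.1).

Condition $\mathbf D_1$) is empty unless $p\ge K$. For large $K$ it therefore fails with probability at most $2e^{-cK}$. For the other conditions we bound expectations; Markov's inequality then completes the proof.

*Condition $\mathbf D_2$).* For $|v|\le1$ put $g_v=\sqrt p\langle x,v\rangle$ and $\phi_v(x)=\min(|g_v|,\Lambda)^k$. By (5) and the Cauchy–Schwarz inequality,
$$0\le\mathbf Eg_v^k-\mathbf E\phi_v\le Ce^{-\Lambda^2/4}\le C\sqrt{p/q}. \tag{21}$$
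For $v,w$ in the unit ball,
$$|\phi_v-\phi_w|\le k\min(|g_v|+|g_w|,\Lambda)^{k-1}|g_v-g_w|.$$
For integers $r\ge2$ it follows that
$$
\begin{aligned}
\mathbf E|\phi_v-\phi_w|^r&\le k^r\Lambda^{(k-1)(r-2)}\,\mathbf E(|g_v|+|g_w|)^{2k-2}|g_v-g_w|^r\\
&\le r!\,(C|v-w|)^2\,(C\Lambda^{k-1}|v-w|)^{r-2}.
\end{aligned}
$$
Let $\Phi_v=\sum_j(\phi_v(x_j)-\mathbf E\phi_v)$. Bernstein's inequality gives
$$\mathbf P\big(|\Phi_v-\Phi_w|>C|v-w|(\sqrt{qu}+\Lambda^{k-1}u)\big)\le2e^{-u}.$$

Take $2^{-i}$-nets of the unit ball with at most $(3\cdot2^i)^p$ points, starting from $\{0\}$. Link each point to a nearest point of the preceding net. Since $\Phi$ is continuous and $\Phi_0=0$, a union bound at each level yields
$$\mathbf E\sup_{|v|\le1}|\Phi_v|\le C\sum_{i\ge1}2^{-i}\big(\sqrt{qpi}+\Lambda^{k-1}pi\big)\le C\mathbf d.$$
Together with (21) and homogeneity, this gives $\mathbf D_2$).

*Condition $\mathbf D_3$).* We have $\operatorname{card}\mathcal I\le Cp^{k/2}$. By (5) and Hölder's inequality, each entry of $\Delta_k$ has standard deviation at most $Cq^{-1/2}p^{-k/2}$. Hence the sum has expectation at most $C/\sqrt q$.

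*Condition $\mathbf D_4$).* Independence gives $\mathbf E|\Delta_r|^2\le1/q$. The flattening of $\Delta_2$ was bounded above. For even $r\ge4$, by symmetry it suffices to consider a flattening with groups of sizes $r_1\ge1$ and $r_2\ge2$. Put
$$H_j=x_j^{\otimes r_1}(x_j^{\otimes r_2})',\qquad \Xi_j=H_j-\mathbf EH_j.$$
In operator norm,
$$\Big\|\sum_j\Xi_j\Big\|^2\le\Big\|\sum_j\Xi_j\Xi_j'\Big\|+\Big|\sum_{i\ne j}\Xi_i\Xi_j'\Big|.$$

We have $H_jH_j'=(x_jx_j')^{\otimes r_1}\preceq x_jx_j'\otimes I$, and $\|\mathbf EH_j\|^2\le1/p$ by (13). So the first term is at most $2\|XX'\|+2q/p$, which has expectation at most $Cq/p$.

In the second term, summands belonging to different unordered pairs $\{i,j\}$ are orthogonal. Centring in either variable decreases the second moment. Therefore
$$\mathbf E\Big|\sum_{i\ne j}\Xi_i\Xi_j'\Big|^2\le2q^2\,\mathbf E|H_1H_2'|^2=2q^2\,\mathbf E\langle x_1,x_2\rangle^{2r_2}\le6q^2/p^2.$$
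Since $\sum_j\Xi_j$ is the flattening of $q\Delta_r$, we obtain $\mathbf E\|\Delta_r\|_\flat^2\le C/(pq)$. ∎

### A.3 Cumulants of the dictionary law

**Lemma 2.** *For both laws of $x$ and $2\le r\le k$, we have $\|\kappa_r(x)\|_\flat\le Cp^{-r/2}$.*

*Proof.* On the cube the coordinates are independent. Then $\kappa_r(x)$ is diagonal with entries $O(p^{-r/2})$, and each flattening has norm equal to the largest absolute entry.

On the sphere, the odd cumulants vanish and $\kappa_2(x)=I/p$. Write $\mathbf Ee^{\langle v,x\rangle}=F(|v|)$. This function of $v$ equals its own Laplacian, so $h=(\ln F)'$ satisfies
$$h'(u)+h^2(u)+(p-1)h(u)/u=1.$$
Substituting $h(u)=\sum_{m\ge1}h_mu^{2m-1}$ gives
$$h_1=1/p,\qquad (p+2m-2)h_m=-\sum_{i+j=m}h_ih_j\quad(m\ge2).$$
By induction, $|h_m|\le C_mp^{1-2m}$. The tensor $\kappa_{2m}(x)$ is $(2m-1)!\,h_m$ times the symmetrization of $I^{\otimes m}$. Its Euclidean norm is thus at most $Cp^{1-2m}p^{m/2}$, and this is at most $Cp^{-m}$ for $m\ge2$. ∎
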